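\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Scheduling unit time arc shutdowns for maximum total flow: tight inapproximability results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Certain arcs of a capacitated network must each be closed for one of $T$ time periods, and the closures are to be timed so that the total flow from the source to the sink is as large as possible. Boland, Kalinowski, Kapoor and Kaur showed that closing all these arcs together gives the approximation ratio $(T-1)/T$, that the problem is strongly NP-hard for balanced networks when $T$ is part of the input, and that it is tractable when all capacities are equal. We prove that, for every fixed $T\geqslant 2$, no larger constant ratio can be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$, even for acyclic balanced networks with polynomially bounded capacities. For $T=2$ and networks that may contain cycles, we obtain an NP-hard gap of exactly two using only the capacities 1 and 3, with just one arc exempt from closure. Finally, for every fixed $T\geqslant 2$, any two distinct positive capacities suffice to rule out a polynomial time approximation scheme for acyclic balanced networks, unless $\mathrm P=\mathrm{NP}$.
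\end{abstract}

\section*{Introduction}

The links of a railway or a supply chain have to be taken out of service from time to time, and the throughput that is lost depends on which outages coincide. A planner can confine the damage to one period by doing all the work at once, or can spread the work out and send the traffic around it. The network in Figure~\ref{fig:example} shows what is at stake. It carries 3 units per period, and each of the three arcs leaving $s$ needs one period of maintenance. Over three periods, a common shutdown yields 6 units, whereas three separate shutdowns yield all 9. Over two periods some loss is unavoidable: two of the arcs are closed together, one of the nodes next to $t$ is cut off, and the best total is 5. Thus a schedule without loss amounts to a proper colouring of a triangle. This paper asks how much of the gain from spreading out the work an efficient algorithm can secure.

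\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=5mm,inner sep=1pt}]
\node (s) at (0,0) {$s$};
\node (v1) at (2,1) {};
\node (v2) at (2,0) {};
\node (v3) at (2,-1) {};
\node (r1) at (4,1) {};
\node (r2) at (4,0) {};
\node (r3) at (4,-1) {};
\node (t) at (6,0) {$t$};
\foreach \x in {v1,v2,v3} \draw[->,dashed] (s)--(\x);
\foreach \x/\y in {v1/r1,v1/r2,v2/r1,v2/r3,v3/r2,v3/r3,r1/t,r2/t,r3/t} \draw[->] (\x)--(\y);
\end{tikzpicture}
\caption{Dashed arcs have capacity 2 and need maintenance. Solid arcs have capacity 1.}\label{fig:example}
\end{figure}

We use the model of Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK}. An instance consists of a directed network $N=(V,A,s,t,u)$, a set $J\subseteq A$ of arcs with a job, and a time horizon $T$. The capacities $u_a$ are nonnegative integers, and parallel arcs are allowed. We write $\delta^-(v)$ and $\delta^+(v)$ for the arcs entering and leaving $v$, and $[T]=\{1,\ldots,T\}$. A \emph{schedule} is a map $\sigma:J\to[T]$. An arc $a\in J$ is \emph{closed} in period $\sigma(a)$, and an arc that is not closed is \emph{open}. The task is to find a schedule and flows $x_{ai}$ that solve
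\begin{align*}
\max\ &\sum_{i=1}^T\Bigl(\sum_{a\in\delta^+(s)}x_{ai}-\sum_{a\in\delta^-(s)}x_{ai}\Bigr)\\
\text{s.t.}\ &\sum_{a\in\delta^-(v)}x_{ai}=\sum_{a\in\delta^+(v)}x_{ai} && v\in V\setminus\{s,t\},\ i\in[T],\\
&0\leqslant x_{ai}\leqslant u_a && a\in A,\ i\in[T],\\
&x_{a,\sigma(a)}=0 && a\in J.
\end{align*}
Let $z^*$ be the optimal value, and let $F$ be the maximum flow value when all arcs are open. The network is \emph{balanced} if at every node other than $s$ and $t$ the entering and leaving arcs have the same total capacity. Putting all jobs into one period gives a total flow of at least $(T-1)F$, so
\begin{equation}\label{eq:trivial}
(T-1)F\leqslant z^*\leqslant TF,
\end{equation}
and this schedule has approximation ratio $(T-1)/T$~\cite[Proposition~6]{BKKK}.

The problem with general processing times was introduced by Boland, Kalinowski, Waterer and Zheng~\cite{BKWZ} for a coal supply chain. For unit processing times, it is shown in~\cite{BKKK} that a common shutdown is optimal if $J$ contains a minimum cut or the network is balanced and series-parallel, and that the case of equal capacities can be solved in time polynomial in $T$ and the size of the network. The same paper proves weak NP-hardness for $T=2$, and strong NP-hardness for balanced networks by a reduction in which $T$ grows with the instance. Neither reduction gives a constant gap. Boland, Kalinowski and Kaur~\cite{BKK} later found a polynomial time approximation scheme (PTAS) for series-parallel networks.

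Two other results are close to ours. Bang-Jensen and Bessy~\cite{BB} proved that it is NP-complete to decide whether a network with capacities 1 and 2 has two arc-disjoint $s$-$t$-flows of value 2 each. Give every arc of such a network a job and place an arc of capacity 2 without a job in front of the source. This shows that for $T=2$ no ratio above $3/4$ is possible unless $\mathrm P=\mathrm{NP}$. Abed et al.~\cite{Abed} proved strong inapproximability results for maintaining connectivity when the jobs have individual time windows, including a gap of two for unit jobs and two periods. Their reductions use the windows to pin jobs to prescribed periods, which the present model does not allow. For the present model with fixed $T\geqslant 3$ we know of no earlier result excluding a PTAS.

Our main result, Proposition~\ref{prop:main}, determines the best approximation ratio for every fixed time horizon. For all $T\geqslant 2$ and $0<\varepsilon<1/2$ it is NP-hard to distinguish
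\[z^*\geqslant (T-\varepsilon)F\qquad\text{from}\qquad z^*\leqslant(T-1+\varepsilon)F,\]
even for acyclic balanced networks with capacities at most $\lvert A\rvert$. So the strong NP-hardness for balanced networks holds for each fixed $T\geqslant 2$, and the ratio $(T-1)/T$ is optimal unless $\mathrm P=\mathrm{NP}$. We add two results for constant capacities. For $T=2$ and networks that may contain cycles, it is NP-hard to distinguish the two extremes in~\eqref{eq:trivial}, even if the capacities are 1 and 3 and only one arc has no job. For every fixed $T\geqslant2$ and any two distinct positive capacities, there is no PTAS for acyclic balanced networks unless $\mathrm P=\mathrm{NP}$. Together with the equal capacity case of~\cite{BKKK}, this classifies all sets of permitted positive capacities.

Section~\ref{sec:one_arc} treats two periods and networks with a single arc without a job. The main result is proved in Section~\ref{sec:balanced}, and Section~\ref{sec:two_caps} deals with two capacity values. Section~\ref{sec:future} lists the questions that remain.

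\section{Networks with a single arc without a job}\label{sec:one_arc}

If $J=A$ then $J$ contains a minimum cut, and the problem is trivial. We show that for $T=2$ removing one arc from $J$ already produces the largest gap that~\eqref{eq:trivial} permits. The reduction places copies of a two disjoint paths instance where routes cross. This device is due to Guruswami et al.~\cite{GKRSY}, and related gadgets appear in~\cite{SV} and~\cite{Abed}. We build two blocks from such copies. For a NO instance, the first block excludes the flow values $(2,2)$ in the two periods, and the second excludes $(3,1)$ and $(1,3)$.

\begin{proposition}\label{prop:two_periods}
For instances with $T=2$, $F=3$, $\lvert A\setminus J\rvert=1$ and all capacities in $\{1,3\}$, it is NP-hard to distinguish $z^*=6$ from $z^*=3$.
\end{proposition}

\begin{proof}
We reduce from the following NP-complete problem~\cite{FHW}: given a digraph $D$ with distinct nodes $s_1,t_1,s_2,t_2$, decide whether it has an $s_1$-$t_1$-path and an $s_2$-$t_2$-path that are arc-disjoint. We may assume that $D$ has an $s_1$-$t_1$-path.

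A \emph{gate} is a copy of $D$ in which all arcs have capacity 3. A \emph{block} has an entry $o$, an exit $o'$, nodes $a,b,a',b'$, and arcs $(o,a)$, $(o,b)$, $(a',o')$, $(b',o')$ of capacity 3. It also contains gates, which are connected by \emph{lines}. An $a$-line runs from $a$ to $a'$, entering each of its gates at $s_1$ and leaving it at $t_1$. For instance, $a\to X\to Y\to a'$ stands for three arcs: from $a$ to $s_1$ in $X$, from $t_1$ in $X$ to $s_1$ in $Y$, and from $t_1$ in $Y$ to $a'$. A $b$-line runs from $b$ to $b'$ and uses $s_2$ and $t_2$ in the same way. Table~\ref{tab:blocks} specifies two blocks, in which every gate lies on exactly one line of each kind.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\hline
& $a$-lines & $b$-lines\\
\hline
Block 1 & $a\to X_1\to X_2\to a'$ & $b\to X_1\to b'$\\
& & $b\to X_2\to b'$\\
& & $b\to b'$\\
\hline
Block 2 & $a\to X_3\to X_4\to a'$ & $b\to X_5\to X_6\to b'$\\
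& $a\to X_5\to a'$ & $b\to X_3\to b'$\\
& $a\to X_6\to a'$ & $b\to X_4\to b'$\\
\hline
\end{tabular}
\caption{The arcs of the $a$-line of Block 1 have capacity 3. The arcs of all other lines have capacity 1.}\label{tab:blocks}
\end{table}

Join $s$ to the entry of Block 1 by an arc of capacity 3 without a job. Identify the exit of Block 1 with the entry of Block 2, and let $t$ be the exit of Block 2. All arcs in the blocks have a job. The $a$-lines of each block can carry three units, so $F=3$.

Suppose $D$ has the two paths. Let the arcs $(o,a)$ and $(a',o')$, the $a$-lines, and the copies of the $s_1$-$t_1$-path be open in period 1, and let all other arcs of $J$ be open in period 2. Three units pass along the $a$-lines in period 1 and three along the $b$-lines in period 2. Hence $z^*=6$.

Now suppose $D$ does not have the two paths. By~\eqref{eq:trivial} it suffices to show $z^*\leqslant3$. Assume that some schedule has maximum flow values $z_1,z_2$ in the two periods with $z_1+z_2>3$. These values are integers and at most 3, so both are positive.

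Every arc of a block is open in exactly one period. Consequently the two arcs leaving $o$ are open in different periods, and so are the two arcs entering $o'$. Within a block, call the period in which $(o,a)$ is open \emph{red} and the other one \emph{blue}, and give each arc the colour of the period in which it is open. The block is \emph{straight} if $(a',o')$ is red. Then the red flow goes from $a$ to $a'$ and the blue flow from $b$ to $b'$. Otherwise the block is \emph{crossed}, the red flow goes from $a$ to $b'$, and the blue flow goes from $b$ to $a'$.

Call a gate \emph{occupied} if some red path enters and leaves it by the arcs of its $a$-line. A blue path that enters an occupied gate at $s_2$ cannot leave it. Indeed, the arc leaving the gate at $t_1$ is red, and a blue $s_2$-$t_2$-path would be arc-disjoint from the red $s_1$-$t_1$-path.

\begin{description}
\item[Block 1.] We show that $\min\{z_1,z_2\}=1$. If the block is straight, a red path from $a$ to $a'$ occupies both gates. The blue flow is then confined to the arc $(b,b')$ and has value at most 1.

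Suppose the block is crossed and both flows have value at least 2. Let $g$ be the arc from $X_1$ to $X_2$. The red flow needs both unit arcs from the gates to $b'$. It can reach $X_2$ only through $g$, so $g$ is red. The blue flow needs both unit arcs from $b$ to the gates. It can get from $X_1$ to $a'$ only through $g$, so $g$ is blue, which is impossible.

\item[Block 2.] We now know that $\{z_1,z_2\}=\{1,3\}$. Block 2 is symmetric under exchanging the two kinds of lines together with the two terminal pairs of $D$. So we may assume that the red flow has value 3. Every path from $a$ to $b'$ uses the unit arc from $a$ to $X_3$ or the unit arc from $X_6$ to $b'$. Hence the block is straight.

An integral red flow of value 3 gives three red paths from $a$ to $a'$ with distinct first arcs and distinct last arcs. The path that starts towards $X_3$ can reach $a'$ only along its $a$-line, so it occupies $X_3$ and $X_4$. The path whose last arc leaves $X_5$ must have entered $X_5$ directly from $a$, so it occupies $X_5$. The remaining path occupies $X_6$. Every arc leaving $b$ enters one of these gates at $s_2$. Thus the blue flow is zero, a contradiction.\qedhere
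\end{description}
\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns a total flow strictly greater than $z^*/2$ on all of these instances. The proof needs directed cycles inside the gates. It also needs $T=2$, since otherwise flows in different periods can share arcs of $J$. The next section removes both restrictions, at the price of larger capacities and an arbitrarily small loss in the gap.

\section{Acyclic and balanced networks}\label{sec:balanced}

The example in Figure~\ref{fig:example} suggests a reduction from colouring. An edge of a hypergraph is \emph{monochromatic} under a vertex colouring if all its vertices have the same colour. Gap results like the next lemma are standard (see Petrank~\cite{Petrank}), and the use of expanders goes back to Papadimitriou and Yannakakis~\cite{PY}. We include a proof in order to have one statement covering all $T\geqslant2$.

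\begin{lemma}\label{lem:colouring}
For every $T\geqslant2$ there are constants $0<\gamma<1$ and $\Delta$ with the following property. For hypergraphs $H=(W,E)$ with edge sizes in $\{2,3,4\}$ and vertex degrees between $1$ and $\Delta$, it is NP-hard to distinguish between
\begin{description}
\item[YES:] some colouring $W\to[T]$ has no monochromatic edge, and
\item[NO:] every colouring $W\to[T]$ has at least $\gamma\lvert E\rvert$ monochromatic edges.
\end{description}
\end{lemma}

\begin{proof}
We use two published facts. First, consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma_0>0$ it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses~\cite[Proposition~2.1.2]{Feige}. Second, there are constants $d$ and $h>0$ such that for every $m$ one can construct in polynomial time a multigraph on $m$ vertices, of maximum degree at most $d$, in which every set $Q$ of at most $m/2$ vertices is left by at least $h\lvert Q\rvert$ edges~\cite[Lemma~2.1]{Dinur}.

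Given a formula with $m$ clauses, let $G$ be such a multigraph on the set of clauses. Construct $H$ as follows, where joining two vertices means adding an edge of size two.
\begin{enumerate}
\item For each clause $C$, take pairwise joined vertices $w_{C,1},\ldots,w_{C,T}$.
\item For each edge $CC'$ of $G$ with $C\neq C'$ and each $i\in[T]$, take $T-1$ new pairwise joined vertices, and join all of them to $w_{C,i}$ and $w_{C',i}$.
\item For each variable $y$, take two joined vertices $y$ and $\bar y$. Join both to $w_{C,i}$ for all $i\geqslant3$ and all clauses $C$ in which the variable occurs.
\item For each clause $C$, add the edge consisting of $w_{C,1}$ and the three literals of $C$.
\end{enumerate}
For fixed $T$ the degrees are bounded and $\lvert E\rvert=O(m)$. Given a satisfying assignment, give $w_{C,i}$ colour $i$, give the $T-1$ new vertices in each gadget of step 2 the remaining colours, and colour true literals with 2 and false literals with 1. No edge is monochromatic.

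Now suppose every assignment violates at least $\gamma_0m$ clauses, and consider a colouring with $\mu$ monochromatic edges. It suffices to prove $\mu=\Omega(m)$. Partition the clauses into classes according to the colour vector of $(w_{C,1},\ldots,w_{C,T})$. If $w_{C,i}$ and $w_{C',i}$ have different colours, then a gadget of step 2 between them contains a monochromatic edge, as otherwise it would use $T+1$ colours. So at most $\mu$ edges of $G$ join different classes.

If every class has at most $m/2$ clauses, then $2\mu\geqslant hm$. Otherwise some class $Q$ has more than $m/2$ clauses, and at most $\mu/h$ clauses lie outside it. If the colour vector of $Q$ has a repeated entry, then $\mu>m/2$ by step 1. In the remaining case, rename the colours so that this vector is $(1,\ldots,T)$, and make a variable $y$ true exactly when the vertex $y$ has colour 2. A clause in $Q$ is then satisfied unless its edge from step 4, or an edge from step 3 for one of its variables, is monochromatic. Each such edge affects at most five clauses. Hence $\gamma_0m\leqslant\mu/h+5\mu$.
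\end{proof}

In Figure~\ref{fig:example}, a monochromatic edge corresponds to a node that is cut off from the source in some period. Whatever lies behind that node is cut off with it, while the nodes that escape can be tested again. We therefore attach a new copy of the construction to each of these nodes and repeat. Recursive composition along a tree is a familiar way of enlarging a gap; see for instance Halperin and Krauthgamer~\cite{HK}.

For $H=(W,E)$ as in Lemma~\ref{lem:colouring} and $k\geqslant1$, define an acyclic digraph $D_k$ as follows. There is a node $r_\omega$ for every word $\omega$ of length at most $k$ over the alphabet $E$. For every word $\omega$ of length less than $k$ and every $w\in W$, there is a node $v_{\omega,w}$ together with
\begin{itemize}
\item an arc $(r_\omega,v_{\omega,w})$ with a job, and
\item an arc $(v_{\omega,w},r_{\omega e})$ without a job for each edge $e$ containing $w$.
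\end{itemize}
The node of the empty word is the \emph{root}, and the $L=\lvert E\rvert^k$ nodes of the words of length $k$ are the \emph{leaves}. For fixed $k$, the size of $D_k$ is polynomial in the size of $H$. Given a schedule, a node is \emph{reachable} in a period if there is a path of open arcs from the root to it.

\begin{lemma}\label{lem:tree}
If $H$ is a YES instance, then some schedule makes every leaf of $D_k$ reachable in every period. If $H$ is a NO instance, then under every schedule there are at most
\[\bigl(T-1+(1-\gamma)^k\bigr)L\]
pairs consisting of a leaf and a period in which it is reachable.
\end{lemma}

\begin{proof}
Choosing a schedule $\sigma$ is the same as choosing a colouring $\chi_\omega(w)=\sigma(r_\omega,v_{\omega,w})$ of $H$ for each word $\omega$ of length less than $k$. Call a node \emph{safe} if it is reachable in all periods. The paths from the root to $r_{\omega e}$ consist of a path to $r_\omega$ followed by the two arcs through some $v_{\omega,w}$ with $w\in e$. Therefore $r_{\omega e}$ is safe if and only if $r_\omega$ is safe and $e$ is not monochromatic under $\chi_\omega$.

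For a YES instance, use a colouring without monochromatic edges for every $\omega$. Then all leaves are safe. For a NO instance, at most $(1-\gamma)\lvert E\rvert$ of the nodes $r_{\omega e}$ are safe for each safe $r_\omega$. By induction on the length of the words, at most $(1-\gamma)^kL$ leaves are safe. Every other leaf is reachable in at most $T-1$ periods.
\end{proof}

This already gives the optimal bound for acyclic networks, and it does so for instances in which the maintenance can be done without any loss.

\begin{proposition}\label{prop:acyclic}
Fix $T\geqslant2$ and $0<\varepsilon<1$. It is NP-hard to distinguish $z^*=TF$ from $z^*\leqslant(T-1+\varepsilon)F$, even for acyclic networks with only two capacity values, both at most $\lvert A\rvert$.
\end{proposition}

\begin{proof}
Choose $k$ with $(1-\gamma)^k\leqslant\varepsilon$. Give all arcs of $D_k$ capacity $L$, let $s$ be the root, and join each leaf to a new sink $t$ by an arc of capacity 1 without a job. The maximum flow value in a period equals the number of reachable leaves, and $F=L$. Now apply Lemmas~\ref{lem:colouring} and~\ref{lem:tree}.
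\end{proof}

To balance the network we first choose capacities that leave a surplus only at the leaves. Connecting this surplus to the sink would increase $F$ by a large factor and destroy the gap. Instead we take many copies and lead the surplus of each copy to the root of the next, where it cannot reconnect a leaf that has been cut off. Only the surplus of the last copy goes to the sink.

\begin{proposition}\label{prop:main}
Fix $T\geqslant2$ and $0<\varepsilon<1/2$. For acyclic balanced networks with all capacities at most $\lvert A\rvert$, it is NP-hard to distinguish $z^*\geqslant(T-\varepsilon)F$ from $z^*\leqslant(T-1+\varepsilon)F$.
\end{proposition}

\begin{proof}
We reduce from the problem in Lemma~\ref{lem:colouring}. Choose positive integer constants $k$ and $K$ with
\[(1-\gamma)^k\leqslant\frac{\varepsilon}{2}\qquad\text{and}\qquad K\geqslant\frac{2T4^k}{\varepsilon}.\]
Let the capacity of an arc of $D_k$ be the number of paths from the root to a leaf that contain it. At a node other than the root and the leaves, the entering and leaving capacities both equal the number of such paths through the node. The capacity entering the leaf of $\omega=e_1\cdots e_k$ is $n_\omega=\lvert e_1\rvert\cdots\lvert e_k\rvert$, and $2\leqslant n_\omega\leqslant4^k$. With
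\[R=\sum_{\omega\in E^k}(n_\omega-1),\]
the capacity leaving the root is $L+R\leqslant4^kL$.

Take $K$ disjoint copies of $D_k$ with these capacities and new nodes $s$ and $t$. Add the following arcs, none of which has a job:
\begin{itemize}
\item an arc of capacity $L+R$ from $s$ to the root of copy 1, and an arc of capacity $L$ from $s$ to each other root;
\item for $j<K$ and each leaf $r_\omega$ of copy $j$, an arc of capacity 1 to $t$ and an arc of capacity $n_\omega-1$ to the root of copy $j+1$;
\item for each leaf $r_\omega$ of copy $K$, an arc of capacity $n_\omega$ to $t$.
\end{itemize}
The network is acyclic and can be constructed in polynomial time. The capacity entering each root is $L+R$ and the capacity leaving each leaf $r_\omega$ is $n_\omega$, so the network is balanced. Every capacity is at most $4^kL\leqslant KL\leqslant\lvert A\rvert$. Saturating all arcs gives a maximum flow, so
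\begin{equation}\label{eq:surplus}
F=KL+R\qquad\text{and}\qquad TR\leqslant T4^kL\leqslant\frac{\varepsilon}{2}KL\leqslant\frac{\varepsilon}{2}F.
\end{equation}

Suppose $H$ is a YES instance, and use the schedule from Lemma~\ref{lem:tree} in every copy. In each period and each copy, choose one open path from the root to each leaf and send one unit along it. These paths are distinct, so the definition of the capacities ensures that none is exceeded. Supply the $L$ units directly from $s$, and pass the unit at each leaf directly to $t$. By~\eqref{eq:surplus},
\[z^*\geqslant TKL=TF-TR\geqslant(T-\varepsilon)F.\]

Suppose $H$ is a NO instance, and fix any schedule. Flow enters a copy only at its root. Hence a leaf can send flow to $t$ only in periods in which it is reachable within its own copy. In such a period it sends at most one unit, except that the leaves of copy $K$ may together send up to $R$ further units. Applying Lemma~\ref{lem:tree} to each copy and using~\eqref{eq:surplus}, the total flow is at most
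\[K\Bigl(T-1+\frac{\varepsilon}{2}\Bigr)L+TR\leqslant(T-1+\varepsilon)F.\qedhere\]
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume $\mathrm P\neq\mathrm{NP}$ and fix $T\geqslant2$. A polynomial time algorithm with constant approximation ratio $\rho$ exists if and only if $\rho\leqslant(T-1)/T$. The same holds for the restriction to acyclic balanced networks with capacities encoded in unary.
\end{corollary}

\begin{proof}
A common shutdown achieves $(T-1)/T$. If $\rho>(T-1)/T$, choose $0<\varepsilon<1/2$ with $\rho(T-\varepsilon)>T-1+\varepsilon$. Comparing the value of a $\rho$-approximate solution with $(T-1+\varepsilon)F$ would distinguish the two cases of Proposition~\ref{prop:main}.
\end{proof}

\section{Networks with two arc capacities}\label{sec:two_caps}

The capacities in Section~\ref{sec:balanced} grow with the instance. In view of the algorithm for equal capacities in~\cite{BKKK}, one might hope that some other fixed sets of capacities are tractable, at least for balanced networks. We show that no set with two positive elements is.

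\begin{proposition}\label{prop:two_caps}
Fix $T\geqslant2$ and positive integers $p<q$. There is a constant $\rho<1$ such that achieving the approximation ratio $\rho$ is NP-hard for acyclic balanced networks with all capacities in $\{p,q\}$.
\end{proposition}

\begin{proof}
Scaling all capacities does not affect approximation ratios, so we may assume that $p$ and $q$ are coprime. Call an arc \emph{small} if its capacity is $p$ and \emph{large} if its capacity is $q$. We again reduce from the problem in Lemma~\ref{lem:colouring}.

A \emph{cell} is either an edge $e\in E$ or an incidence $(w,e)$ with $w\in e$. Each cell $\lambda$ has two nodes $\alpha_\lambda$ and $\beta_\lambda$ and a size $c_\lambda$, where
\[c_e=(\lvert e\rvert-1)p\qquad\text{and}\qquad c_{(w,e)}=pq.\]
The total size is $S=\sum_\lambda c_\lambda\leqslant(4pq+3p)\lvert E\rvert\leqslant6pq\lvert E\rvert$. Order the incidences of each vertex cyclically, and let $\lambda^+$ be the successor of the incidence $\lambda$. For each incidence $\lambda=(w,e)$ create the following arcs, all with a job:
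\begin{itemize}
\item $(T-1)p$ large arcs from $\alpha_\lambda$ to $\beta_\lambda$;
\item $q-1$ small arcs from $\alpha_\lambda$ to $\beta_{\lambda^+}$;
\item one small arc from $\alpha_\lambda$ to $\beta_e$, and one from $\alpha_e$ to $\beta_\lambda$.
\end{itemize}
For each edge $e$ create $T(\lvert e\rvert-1)-\lvert e\rvert\geqslant0$ small arcs from $\alpha_e$ to $\beta_e$, also with jobs. Then for every cell $\lambda$, the arcs leaving $\alpha_\lambda$ have total capacity $Tc_\lambda$, and so do the arcs entering $\beta_\lambda$.

Put $\theta=\gamma/(24pq\Delta)$ and take $K=\lceil T/\theta\rceil$ disjoint copies of this digraph. For each cell $\lambda$ add the following connections. Their capacities are multiples of $p$, and each is realized by parallel small arcs without jobs.
\begin{itemize}
\item In every copy, connect $s$ to $\alpha_\lambda$ and $\beta_\lambda$ to $t$, each with capacity $(T-1)c_\lambda$. These are the \emph{main} connections.
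\item For $j<K$, connect $\beta_\lambda$ in copy $j$ to $\alpha_\lambda$ in copy $j+1$ with capacity $c_\lambda$.
\item Add further connections of capacity $c_\lambda$ from $s$ to $\alpha_\lambda$ in copy 1, and from $\beta_\lambda$ in copy $K$ to $t$.
\end{itemize}
The network is acyclic and has polynomial size. It is balanced, since the entering and leaving capacities at every copy of $\alpha_\lambda$ or $\beta_\lambda$ equal $Tc_\lambda$. Let $M=T(T-1)KS$. Given a schedule, call a node of a cell $\lambda$ \emph{regular} if in every period the closed arcs incident with it have total capacity exactly $c_\lambda$.

Suppose $H$ has a colouring $\chi$ without monochromatic edges. Schedule each copy as follows. For an incidence $(w,e)$, close the small arcs created for it in period $\chi(w)$, and close $p$ of its large arcs in each other period. If an edge $e$ has $n_i$ vertices of colour $i$, close $\lvert e\rvert-1-n_i$ of the arcs from $\alpha_e$ to $\beta_e$ in period $i$. These numbers are nonnegative and add up to $T(\lvert e\rvert-1)-\lvert e\rvert$, as required. All nodes of all cells are regular. So in every period we obtain a flow by saturating the open arcs of $J$ and the main connections, and leaving the other connections empty. Hence $z^*\geqslant M$.

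Now suppose $H$ is a NO instance. Fix a schedule, and let $B$ be the total number of irregular nodes. At a node of a cell $\lambda$, the closed capacities add up to $Tc_\lambda$ over all periods. If the node is irregular, then in some period its open arcs in $J$ have total capacity at most $(T-1)c_\lambda-1$. All arcs leaving an $\alpha$-node or entering a $\beta$-node belong to $J$. Thus in that period the main connection of the node carries at least one unit less than its capacity. At least $B/2$ of the irregular nodes are of the same type, $\alpha$ or $\beta$. Counting the flow at $s$ or at $t$ accordingly, the total flow is at most
\begin{equation}\label{eq:irregular}
M+TS-B/2.
\end{equation}

To bound $B$ from below, consider one copy. Let $\lambda$ be an incidence such that $\alpha_\lambda$ is regular. There are exactly $q$ small arcs of $J$ at this node. If $n$ of them and $n'$ large arcs are closed in some period, then $np+n'q=pq$, and coprimality gives $n\in\{0,q\}$. So these $q$ arcs are closed in a common period, and this is the only period in which no large arc from $\alpha_\lambda$ to $\beta_\lambda$ is closed. The same argument applies to $\beta_\lambda$. If both nodes are regular, then all small arcs of $J$ at either of them are closed in the same period.

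Call $w\in W$ \emph{good} if both nodes of every incidence of $w$ are regular. Consecutive incidences of $w$ are linked by $q-1\geqslant1$ small arcs. Hence, for a good vertex $w$, all small arcs of $J$ at these nodes are closed in one period, which we denote by $\chi(w)$. Colour the other vertices arbitrarily.

If an edge $e$ is monochromatic under $\chi$ and all its vertices are good, then $\lvert e\rvert$ small arcs entering $\beta_e$ are closed together, so $\beta_e$ is irregular. We can therefore charge every monochromatic edge $e$ to an irregular node: either $\beta_e$, or a node of an incidence of some vertex of $e$. No node is charged more than $\Delta$ times, so the copy has at least $\gamma\lvert E\rvert/\Delta\geqslant4\theta S$ irregular nodes.

Thus $B\geqslant4\theta KS$. Since $T\leqslant\theta K$, the bound~\eqref{eq:irregular} gives
\[z^*\leqslant M-\theta KS=\Bigl(1-\frac{\theta}{T(T-1)}\Bigr)M.\]
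Any $\rho$ with $1-\theta/(T(T-1))<\rho<1$ has the required property.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix $T\geqslant2$ and a nonempty set $\mathcal U$ of positive integers, and consider instances with all capacities in $\mathcal U$. If $\lvert\mathcal U\rvert=1$, the problem can be solved in polynomial time. Otherwise it is NP-hard and has no PTAS unless $\mathrm P=\mathrm{NP}$, even for acyclic balanced networks.
\end{corollary}

\begin{proof}
After scaling, the first statement is the unit capacity result of~\cite[Section~3]{BKKK}. For the second, apply Proposition~\ref{prop:two_caps} to two elements of $\mathcal U$.
\end{proof}

\section{Future Work}\label{sec:future}

Corollary~\ref{cor:threshold} gives the best constant ratio for every fixed time horizon when the capacities may grow with the network. For constant capacities we have a matching bound only for $T=2$, and the constant in Proposition~\ref{prop:two_caps} is not claimed to be optimal. Can $(T-1)/T$ be improved for bounded capacities if $T\geqslant3$, or if the network is acyclic? The smallest unresolved case is $T=2$ with capacities 1 and 2, where the best ratio lies between $1/2$ and $3/4$ unless $\mathrm P=\mathrm{NP}$. It would also be useful to know whether the PTAS for series-parallel networks extends to planar networks.

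\end{document}
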